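# ON CAUSAL EFFECTS IN A NONSEPARABLE RANDOM-DESIGN MODEL: AN IDENTIFICATION DICHOTOMY FOR LINEAR PREDICTOR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a random-design model in which the outcome is a continuous random function of the current predictor. This function may depend on the same shocks as the predictor, and no instrument is available. The predictor is an invertible linear process with regularly varying coefficients $c_j$, whose innovations have a density of bounded variation and an exponential moment. The random function forgets shocks older than $j$ steps at rate $\exp(-a\omega_j)$, where $\omega_j=\mathcal O(j)$ is regularly varying. We prove that counterfactual laws are identified if and only if $\sum_j|c_j|(\omega_j/j)^{1/2}=\infty$. Under geometric forgetting they are thus identified exactly when the predictor is long-range dependent. For Gaussian long-range dependent predictors and bounded Lipschitz responses that forget fast enough, a reweighted mean of the observed outcomes is asymptotically equivalent to the mean that would be recorded if the predictor were actually shifted. Two minimax results for Gaussian predictors are also proved.

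*Key words and phrases:* Denjoy–Carleman theorem, endogeneity, latent variables, linear process, long- and short-range dependence, nonseparable model.

## 1. Introduction

Let $(Y_t,X_t)$ be a stationary process in which the outcome depends on a predictor $X_t$ and a latent variable $Z_t$. Following Cheng and Robinson (1994), Mielniczuk and Wu (2004) wrote $Y_t=g(X_t)+G(Z_t,X_t)$ with $\mathbb E(G(Z_t,X_t)|X_t)=0$. They allowed $(X_t)$ and $(Z_t)$ to be mutually dependent linear processes, either short-range dependent (SRD) or long-range dependent (LRD), and found the limit laws of the Nadaraya–Watson estimate of $g$.

Dependence between $X_t$ and $Z_t$ is what makes this model useful in econometrics. It also means that $g$ no longer describes what happens to the outcome when the predictor is changed. We ask whether this causal effect can still be recovered.

A hint is contained in Theorem 2(b) of Mielniczuk and Wu (2004). When the predictors have the stronger memory and the bandwidth is large, the stochastic error of the kernel estimate is asymptotically the centered sample mean of the predictors times $I_2(x)/f(x)$. Here $f$ is the density of $X$, $f_\infty$ is that of $(Z,X)$, and $I_2(x)=-\int G(z,x)\partial_xf_\infty(z,x)\,dz$. If the centering condition may be differentiated, it gives
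$$I_2(x)/f(x)=\mathbb E(\partial_xG(Z,x)\,|\,X=x).$$
This is the difference between the mean causal slope and the regression slope $g'(x)$. The slow fluctuations of the predictor thus act as an infinitesimal experiment. We determine when this experiment reveals the effect of a finite change.

We drop all structure on the errors and consider the model
$$Y_t=R_t(X_t),\qquad X_t=\mu+\sum_{i=0}^\infty c_i\eta_{t-i}.\tag{1}$$
The continuous random function $R_t(\cdot)$ is called the *response*, and $R_t(x)$ is the outcome that would occur at time $t$ if the predictor were set to $x$. In the model above, $R_t(x)=g(x)+G(Z_t,x)$. The response may depend on $\eta_t,\eta_{t-1},\dots$ and on other shocks. We assume only that it can be approximated by a function of the last $j$ shocks with error $\mathcal O(e^{-a\omega_j})$.

Our main result concerns invertible linear predictors, regularly varying $c_j$ and $\omega_j=\mathcal O(j)$, and innovations with a density of bounded variation and an exponential moment. If
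$$\sum_{j=1}^\infty|c_j|\,(\omega_j/j)^{1/2}=\infty,\tag{2}$$
then the law of the observations determines, for every $x$, the joint law of $R_0(x)$ and the whole predictor path. If (2) fails, the same observations are compatible with counterfactual laws arbitrarily close to those of any other admissible response. For $\omega_j=j$, which covers ARMA and GARCH latent variables, (2) is the LRD condition $\sum|c_j|=\infty$. We then construct an estimate of the effect of a shift and study its accuracy for Gaussian predictors.

The use of a difference in memory to overcome endogeneity goes back to Robinson (1994), who treated linear relations. Avarucci and Marinucci (2007) treated polynomials of restricted degree in a Gaussian predictor. Wang and Phillips (2009) showed that kernel regression is consistent under endogeneity when the predictor is integrated, and Phillips and Su (2009) studied location shifts in the predictor for the same purpose. In these papers the errors are additive. Thams *et al.* (2022) and Schur and Peters (2024) deal with hidden confounding in time series by means of instruments and spectral sparsity, respectively, for linear effects. Kolesár and Plagborg-Møller (2024) show that some familiar instrument-free methods lose their causal meaning in nonlinear models.

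For nonseparable models the closest result is that of Imbens and Newey (2009), who identify counterfactual laws from an exactly independent instrument with large support. If $R_t$ depended on the last $m$ shocks only, $\sum_{i\ge m}c_i\eta_{t-i}$ would be an independent instrument. In our setting this variable need not be valid for any $m$, and it tends to zero as $m\to\infty$.

The proof therefore has two parts. We show that these vanishing, nearly valid instruments determine all derivatives at zero of the effect of a shift. We then show that (2) forces this effect to be quasi-analytic. Quasi-analyticity has been imposed as an identifying assumption before, see Gaillac and Gautier (2021). Here it follows from the memory condition, and the response need not be differentiable.

Section 2 states and discusses the assumptions. Section 3 contains the results and examples, and Section 4 the auxiliary lemmas and proofs.

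## 2. Definitions and assumptions

Let $\xi_t=(\eta_t,\varepsilon_t)$, $t\in\mathbb Z$, be i.i.d. shocks and $\mathcal F_t=\sigma(\xi_s,s\le t)$. The component $\varepsilon_t$ takes values in any measurable space and may depend on $\eta_t$. Put
$$V_{t,m}=\mu+\sum_{i<m}c_i\eta_{t-i},\qquad W_{t,m}=X_t-V_{t,m},\qquad\tau_m^2=\sum_{i\ge m}c_i^2 .$$
The time index is omitted when it is $0$. The letter $\ell$ always denotes a power of $2$, and $T_\ell=W_\ell-W_{2\ell}$. We write $\|\cdot\|_p$ for the $\mathcal L^p$-norm of a random variable and $|\cdot|_\infty$ for the supremum norm of a function on $\mathbb R$. Positive constants $c,C$ may change from line to line.

A *response* is a sequence $R_t=\Phi(\xi_t,\xi_{t-1},\dots)$, where $\Phi$ is a measurable map into $C(\mathbb R)$. An *$m$-approximant* $R^{(m)}$ is a random element of $C(\mathbb R)$ which is a function of $\xi_0,\dots,\xi_{1-m}$. We use the following conditions.

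$\mathcal C_1$: $\mathbb E\eta=0$, $\mathbb E\eta^2=1$, $\eta$ has a density of bounded variation, and $\mathbb Ee^{u|\eta|}<\infty$ for some $u>0$.

$\mathcal C_2$: $c_0>0$ and $c_j=L(j)j^{-\beta}$ for large $j$, where $\beta>1/2$ and $L$ is positive and slowly varying. Moreover, $\eta_t$ lies in the closed linear span of $X_s-\mu$, $s\le t$.

$\mathcal C_3$: $(\omega_j)$ is positive, nondecreasing, unbounded and regularly varying with index $\kappa\in[0,1]$, and $\omega_j=\mathcal O(j)$.

A response belongs to the class $\mathcal R(\omega)$ if for every $r>0$ there are $a>0$ and approximants such that
$$\mathbb E\min\Big\{1,\sup_{|x|\le r}|R(x)-R^{(m)}(x)|\Big\}=\mathcal O(e^{-a\omega_m}).\tag{3}$$

Condition (3) is a form of near-epoch dependence. It puts no restriction on how the response depends on recent shocks, and it involves neither additivity, monotonicity nor a bound on the dimension of the latent variable. It does restrict dynamic effects, since a response that involves lagged predictors will in general inherit their memory.

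The invertibility in $\mathcal C_2$ is used only in Proposition 1(ii) and Theorem 1(a). It makes (1) the Wold representation of $(X_t)$, so that $\mu$, $(c_j)$ and the law of $\eta$ are determined by the law of the predictors. We call these three objects the *design* and keep them fixed.

Put $\alpha=2\beta-1$. By Karamata's theorem, $\tau_m^2\asymp mc_m^2$ is regularly varying with index $-\alpha$. Hence (2) is equivalent to
$$\sum_\ell\tau_\ell\,\omega_\ell^{1/2}=\infty,\tag{4}$$
and it implies $\kappa\ge\alpha>0$.

The series (4) has a simple meaning. The shocks at lags near $\ell$ move $X$ by a multiple of $\tau_\ell\omega_\ell^{1/2}$ with probability about $e^{-a\omega_\ell}$, and (3) says nothing about rarer events. So the series measures how far the predictor can be moved while the response is known to stay nearly fixed.

Two responses are *observationally equivalent* if they give the same law of $(X_t,Y_t)_{t\in\mathbb Z}$. They may be built on different shocks with the same design. The *counterfactual law at $x$* is the joint law of $R_0(x)$ and $(X_t)_{t\in\mathbb Z}$.

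## 3. Results

We begin with the property on which identification rests. Let $\varphi$ be continuous with compact support, $h$ bounded and Lipschitz, and $v$ bounded and measurable. Put
$$\Psi(x)=\varphi(x)\,h(R(x))\,v(\eta_0,\dots,\eta_{-p}),\qquad\theta_\Psi(\delta)=\mathbb E\Psi(X+\delta).$$
The variable $\Psi(X+\delta)$ is observable when $\delta=0$, but in general not otherwise.

**Proposition 1.** *Assume $\mathcal C_1$–$\mathcal C_3$ and (2). There is a positive nondecreasing sequence $(A_k)$ with $\sum1/A_k=\infty$ such that the following holds for every $R\in\mathcal R(\omega)$ and all $\varphi,h,v$.*

*(i) $\theta_\Psi$ is infinitely differentiable, and $|\theta_\Psi^{(k)}|_\infty\le(CA_k)^k$ for some $C$ and all $k\ge1$.*

*(ii) The derivatives $\theta_\Psi^{(k)}(0)$, $k\ge0$, are unchanged if $R$ is replaced by an observationally equivalent response in $\mathcal R(\omega)$.*

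### 3.1 Identification

**Theorem 1.** *Assume $\mathcal C_1$–$\mathcal C_3$.*

*(a) If (2) holds, then observationally equivalent responses in $\mathcal R(\omega)$ have the same counterfactual law at every $x\in\mathbb R$.*

*(b) Suppose that (2) fails. Let $R,R^*\in\mathcal R(\omega)$ be built on the same shocks, and let $\nu>0$. Then there is $\tilde R\in\mathcal R(\omega)$ such that $\tilde R_t(X_t)=R_t(X_t)$ for all $t$ almost surely, and*
$$\mathbb P\big(\tilde R(x)=R^*(x)\ \text{for all }x\text{ with }|x-X|\ge\nu\big)\ge1-\nu .$$

Since $X$ has a bounded density, the counterfactual laws of $\tilde R$ and $R^*$ in (b) are within $C\nu$ in total variation at every $x$. There is therefore no intermediate case in which the observations give informative bounds on these laws.

**Corollary 1.** *Assume $\mathcal C_1$ and $\mathcal C_2$. In the class of responses satisfying (3) with $\omega_j=j$, the counterfactual laws are identified if and only if $\sum_j|c_j|=\infty$.*

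#### 3.1.1 Some examples

**Example 1.** Let $R_t(x)=F(x,Z_t)$, where $F$ is continuous and is Lipschitz in $z$ uniformly for $x$ in compact sets. Let $(Z_t)$ be a vector process driven by $(\xi_t)$ that has the geometric moment contraction property of Wu and Shao (2004), such as a stationary ARMA or GARCH process. Then (3) holds with $\omega_j=j$. This includes the random coefficient model $R_t(x)=Z_{t,1}+xZ_{t,2}$, even when both coefficients are functions of the predictor's own innovations. If the predictor satisfies $\mathcal C_1$, $\mathcal C_2$ and is LRD, the law of $F(x,Z_t)$ given $X_t$ is identified.

**Example 2.** Let $(X_t)$ be an invertible fractional ARIMA process with memory parameter $d\in(0,1/2)$ and innovations satisfying $\mathcal C_1$, so that $\beta=1-d$. For $\omega_j=j^\kappa$, identification holds if and only if $\kappa\ge1-2d$. For $\omega_j\sim j^{1-2d}(\log j)^{-s}$, it holds if and only if $s\le2$.

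### 3.2 Estimation

From now on $\beta<1$. We estimate the mean outcome under a shift of the predictor,
$$\theta(\delta)=\mathbb ER(X+\delta),$$
a parameter studied in the absence of hidden confounding by Díaz Muñoz and van der Laan (2012).

Choose a lag $m=m_n$. Let $\mathbb P_n$ denote the average over $t=2m,\dots,n$, put $S_t=m^{-1}\sum_{i=m}^{2m-1}X_{t-i}$, and let $\hat\gamma=\mathbb P_n(SX)-\mathbb P_nS\,\mathbb P_nX$. Define
$$\hat\theta_n(\delta)=\frac{\sum_{t=2m}^n\exp(\delta S_t/\hat\gamma)\,Y_t}{\sum_{t=2m}^n\exp(\delta S_t/\hat\gamma)},\tag{5}$$
with $\hat\theta_n=0$ if $\hat\gamma=0$. Exponential weights are familiar from entropy balancing (Hainmueller (2012)). Here they depend only on the remote past, so they move the predictor and leave the recent shocks untouched. Their population version is
$$\Lambda_t=\frac{e^{\lambda(S_t-\mu)}}{\mathbb Ee^{\lambda(S_t-\mu)}},\qquad\lambda=\frac{\delta}{\gamma_m},\qquad\gamma_m=\mathrm{Cov}(S,X).$$

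We call a response *$M$-regular* if almost surely it is bounded by $M$ and Lipschitz with constant $M$. Its approximants may and will be taken bounded by $M$.

**Proposition 2.** *Assume $\mathcal C_1$ and $\mathcal C_2$ with $\beta<1$. Let $\rho>0$, $m\to\infty$ and $m=n^{o(1)}$. There are $q,C>0$, depending only on $\rho$ and the design, such that the following holds for large $n$, uniformly in $M$ and in $M$-regular responses with $\mathbb E|R-R^{(j)}|_\infty\le Mj^{-\rho}$ for all $j\geq1$. If $\eta$ is Gaussian and $\delta^2\le q\tau_m^2\log n$, then $\|\Lambda\|_2\le\exp(C\delta^2/\tau_m^2)$ and*
$$\mathbb E|\hat\theta_n(\delta)-\theta(\delta)|\le CMn^{-q}+\mathbb E\big[(1+\Lambda)|R-R^{(m)}|_\infty\big].\tag{6}$$
*For general $\eta$ and fixed $\delta$ obeying the same restriction, both bounds hold with $M\cdot o(1)$ added to the right side of (6).*

#### 3.2.1 Rapidly forgetting responses

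Let $\mathcal A=\mathcal A(\kappa,a,M)$ be the class of $M$-regular responses with $\mathbb E|R-R^{(j)}|_\infty\le M\exp(-aj^\kappa)$ for all $j\ge1$. Put $\sigma_{n,X}^2=\mathrm{Var}(X_1+\dots+X_n)$.

**Theorem 2.** *Assume $\mathcal C_1$, $\mathcal C_2$, $\alpha<\kappa\le1$ and $R\in\mathcal A$. Let $m^\kappa/\log n\to\infty$ and $\tau_m^2\log n\to\infty$.*

*(a) $\hat\theta_n(\delta)\to\theta(\delta)$ in probability for every $\delta$.*

*(b) If $\eta$ is Gaussian, then for every $\delta$ and $\nu>0$*
$$\hat\theta_n(\delta)=\frac1n\sum_{t=1}^nR_t(X_t+\delta)+\mathcal O_P\big(n^{-\min(\alpha,1/2)+\nu}\big).\tag{7}$$
*Moreover, $\theta$ is continuously differentiable and, with $\mathcal N$ standard normal,*
$$\frac n{\sigma_{n,X}}\big(\hat\theta_n(\delta_i)-\theta(\delta_i),\,1\le i\le l\big)\Longrightarrow\mathcal N\cdot\big(\theta'(\delta_i),\,1\le i\le l\big).\tag{8}$$

The average in (7) is what would be recorded if the intervention were carried out. Since $\sigma_{n,X}/n=n^{-\alpha/2+o(1)}$, the remainder is negligible on the scale of (8). For $\kappa=1$ the choice $m=\lceil\log n\,\log\log n\rceil$ works for every $\beta\in(1/2,1)$ and every $a$.

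The average structural function $\bar R(x)=\mathbb ER(x)$ is harder to estimate, because setting the predictor to $x$ involves shifts of unbounded size.

**Theorem 3.** *Assume $\mathcal C_2$, standard Gaussian $\eta$ and $\alpha<\kappa\le1$. Fix $x_0$, and put $m=\lceil(\log n)^{1/\kappa}\rceil$ and $J_n^2=\tau_m^2\log n$. Then for large $n$*
$$e^{-CJ_n^2}\le\inf_{\hat T}\sup_{R\in\mathcal A}\mathbb E|\hat T-\bar R(x_0)|\le e^{-cJ_n^2},$$
*where the infimum is over all estimates based on $(X_t,Y_t)$, $1\le t\le n$.*

For constant $L$ we have $J_n^2\asymp(\log n)^{1-\alpha/\kappa}$. In general $J_n$ has the order of the series (2) truncated at the lag where $\omega_j=j^\kappa$ reaches $\log n$. The series that decides identification thus also governs the attainable accuracy.

#### 3.2.2 Linear latent variables

By Theorem 1(b), polynomial forgetting alone does not identify finite effects. It can do so when the latent process is known to be linear, as in Mielniczuk and Wu (2004). For $M\ge1$ and $\beta_Z>1/2$, let $\mathcal B$ be the class of responses $R_t(x)=F(x,Z_t)$ with $Z_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$, where:

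- $F$ is bounded by $M$ and $M$-Lipschitz in each variable;
- $|a_i|\le M(i+1)^{-\beta_Z}$;
- $\varepsilon_t$ is real, with $\mathbb E\varepsilon_t=0$ and $\mathbb E\varepsilon_t^4\le M$.

**Theorem 4.** *Assume $\mathcal C_1$ and $\mathcal C_2$, with $\beta<1$ and $L$ tending to a positive constant. Fix $\delta\ne0$.*

*(a) $\theta(\delta)$ is identified in $\mathcal B$ if and only if $\beta_Z>\beta$. In that case (5) is consistent whenever $m\to\infty$ and $m^\alpha=o(\log n)$.*

*(b) If $\eta$ is Gaussian and $\beta_Z>\beta$, then*
$$\inf_{\hat T}\sup_{R\in\mathcal B}\mathbb E|\hat T-\theta(\delta)|\asymp(\log n)^{-(\beta_Z-\beta)/(2\beta-1)},$$
*and (5) attains this rate when $m^\alpha\sim c\log n$ with $c$ small.*

We have not determined rates for non-Gaussian predictors, or in the boundary case $\kappa=\alpha$. Theorem 1 covers both.

## 4. Auxiliary lemmas and proofs

We use two classical results.

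*Denjoy–Carleman theorem* (Hörmander (1990), Theorem 1.3.8). Let $D\in C^\infty(\mathbb R)$ satisfy $|D^{(k)}|_\infty\le(CA_k)^k$ for $k\ge1$, where $(A_k)$ is nondecreasing and $\sum1/A_k=\infty$. If $D^{(k)}(0)=0$ for all $k\ge0$, then $D\equiv0$.

*Arcones' inequality* (Arcones (1994), Lemma 1). Let $U,U'$ be jointly Gaussian standard normal vectors in $\mathbb R^2$ whose cross-covariances are at most $\varrho$ in absolute value. If $H$ is centered and has Hermite rank at least $k$, then $|\mathbb EH(U)H(U')|\le(2\varrho)^k\,\mathbb EH^2(U)$.

Note also that $\mathcal C_1$ gives
$$1\le\mathbb Ee^{u\eta}\le e^{Cu^2}\tag{9}$$
for small $|u|$, and for all $u$ in the Gaussian case.

**Lemma 1.** *Assume $\mathcal C_1$ and $\mathcal C_2$, and fix $k\ge0$ and $C_1>0$. For all large $\ell$:*

*(i) $|\mathbb Ee^{\mathrm izT_\ell}|\le(1+cz^2\tau_\ell^2/\ell)^{-\ell/2}$ for all real $z$.*

*(ii) $T_\ell$ has a $k$ times differentiable density $\pi_\ell$, and $|\pi_\ell^{(i)}|_\infty\le C\tau_\ell^{-i-1}$ for $i\le k$.*

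*(iii) $\mathbb E|W_\ell|^{k+1}\le C\tau_\ell^{k+1}$, and $\mathbb E|\sum_{i\le k}p_iW_\ell^i|\ge c|p_k|\tau_\ell^k$ for all real $p_0,\dots,p_k$.*

*(iv) There is $A$, independent of $\ell$, such that $\mathbb P(|T_\ell|>A\tau_\ell\sqrt y)\le2e^{-y}$ for $0<y\le C_1\ell$.*

*Proof of Lemma 1.* The function $|\mathbb Ee^{\mathrm iu\eta}|^2$ is at most $1-u^2/2$ near $0$. It is bounded away from $1$ outside any neighborhood of $0$, and it is $\mathcal O(u^{-2})$ because the density has bounded variation. Hence it is at most $(1+cu^2)^{-1}$. Since $c_i^2\asymp\tau_\ell^2/\ell$ for $\ell\le i<2\ell$, (i) follows.

As $(1+y/\ell)^\ell$ increases with $\ell$, the bound in (i) is at most $(1+cz^2\tau_\ell^2/(k+2))^{-(k+2)/2}$. Fourier inversion gives (ii).

We have $\max_{i\ge\ell}c_i/\tau_\ell=\mathcal O(\ell^{-1/2})$. So $N_\ell=W_\ell/\tau_\ell$ is asymptotically standard normal, and its moments are bounded by Rosenthal's inequality. The seminorms $p\mapsto\mathbb E|\sum_{i\le k}p_iN_\ell^i|$ on $\mathbb R^{k+1}$ are therefore equicontinuous and converge pointwise to a norm. The convergence is uniform on the unit sphere, which gives (iii).

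Finally, (9) yields $\mathbb Ee^{uT_\ell/\tau_\ell}\le e^{Cu^2}$ for $|u|\le c\sqrt\ell$. For (iv), apply Markov's inequality with $u=\pm c\sqrt{y/C_1}$ and take $A$ large. ♢

*Proof of Proposition 1.* Let $\Psi_\ell$, $\ell>p$, be $\Psi$ with $R$ replaced by $R^{(\ell)}$. These functions are uniformly bounded and vanish outside the support of $\varphi$. By (3),
$$\mathbb E|\Psi-\Psi_\ell|_\infty\le Ce^{-a\omega_\ell}.\tag{10}$$
Recall that $\kappa\ge\alpha>0$.

(i) The function $\theta_\Psi$ is continuous and integrable. Its Fourier transform is
$$\Theta(z)=\mathbb E\Big[e^{-\mathrm izX}\int e^{\mathrm izx}\Psi(x)\,dx\Big].$$
Replace $\Psi$ by $\Psi_\ell$ and note that $T_\ell$ is independent of $(\Psi_\ell,X-T_\ell)$. This gives
$$|\Theta(z)|\le C\big(e^{-a\omega_\ell}+|\mathbb Ee^{\mathrm izT_\ell}|\big).$$
Put $z_\ell=\omega_\ell^{1/2}/\tau_\ell$, which is nondecreasing and unbounded. By Lemma 1(i) and $\omega_\ell=\mathcal O(\ell)$, there is $\ell_0$ such that
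$$|\Theta(z)|\le Ce^{-c\omega_\ell}\qquad\text{for }|z|\ge z_\ell,\ \ell\ge\ell_0 .$$
Hence $\theta_\Psi$ is infinitely differentiable and
$$|\theta_\Psi^{(k)}|_\infty\le Cz_{\ell_0}^{k+1}+C\sum_{\ell\ge\ell_0}z_{2\ell}^{k+1}e^{-c\omega_\ell}.\tag{11}$$

Let $\ell(k)$ be the least $\ell$ with $\omega_\ell\ge k$, and put $A_k=z_{\ell(k)}$. We have $\omega_{2\ell}/\omega_\ell\to2^\kappa$ and $z_{2\ell}/z_\ell\to2^{(\kappa+\alpha)/2}<2^{2\kappa}$. After enlarging $\ell_0$, the ratio $z_\ell/\omega_\ell^2$ is therefore nonincreasing for $\ell\ge\ell_0$. It follows that for large $k$ we have $A_k\le Ck^2$ and
$$z_{2\ell}\le CA_k\max(1,\omega_\ell/k)^2,\qquad\ell\ge\ell_0 .$$
With $y=\omega_\ell/k$,
$$\max(1,y)^{2k+2}e^{-c\omega_\ell/2}\le\big[\max(1,y)^4e^{-cy/2}\big]^k\le C^k .$$
Since $\sum_\ell e^{-c\omega_\ell/2}<\infty$, the right side of (11) is at most $(CA_k)^{k+1}\le(C'A_k)^k$. Enlarging $C'$ covers the finitely many remaining $k$.

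For large $\ell$, the number of $k$ with $\ell(k)=\ell$ is at least $\omega_\ell-\omega_{\ell/2}-1\ge c\omega_\ell$. These $k$ contribute at least $c\omega_\ell/z_\ell=c\tau_\ell\omega_\ell^{1/2}$ to $\sum1/A_k$. This series thus diverges by (4).

(ii) Put $\psi_\ell(w)=\mathbb E\Psi_\ell(V_{2\ell}+w)$. Since $W_{2\ell}$ is independent of $(\Psi_\ell,V_{2\ell})$, (10) gives
$$\sup_\delta|\theta_\Psi(\delta)-\mathbb E\psi_\ell(W_{2\ell}+\delta)|\le Ce^{-a\omega_\ell},\tag{12}$$
$$\mathbb E\big|\mathbb E(\Psi(X)|W_{2\ell})-\psi_\ell(W_{2\ell})\big|\le Ce^{-a\omega_\ell}.\tag{13}$$

We first show that, for each $k$, $|\psi_\ell^{(k)}|_\infty$ stays bounded as $\ell\to\infty$. Take $\ell_1>p$ so large that Lemma 1(ii) applies from $\ell_1$ on. Write $\Psi_\ell=\sum_j\Delta_j$, where $j$ runs over the powers of $2$ in $[\ell_1,\ell]$, $\Delta_{\ell_1}=\Psi_{\ell_1}$, and $\Delta_j=\Psi_j-\Psi_{j/2}$ otherwise. As $T_j$ is independent of $(\Delta_j,V_{2\ell}-T_j)$,
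$$\psi_\ell(w)=\sum_j\mathbb E\int\Delta_j(x)\,\pi_j\big(x-w-(V_{2\ell}-T_j)\big)\,dx .$$
The $k$th derivative of the $j$th term is at most $C\tau_j^{-k-1}e^{-a\omega_{j/2}}$ in absolute value. These bounds are summable because $\kappa>0$.

The case $k=1$ and (12) show that $\psi_\ell\to\theta_\Psi$ uniformly. Repeated use of Landau's inequality $|f'|_\infty^2\le4|f|_\infty|f''|_\infty$ then gives $\psi_\ell^{(k)}\to\theta_\Psi^{(k)}$ uniformly for every $k$.

Now take two observationally equivalent responses. Let $D$ be the difference of their functions $\theta_\Psi$, and $D_\ell$ the difference of their functions $\psi_\ell$. By invertibility, $W_{2\ell}$ and $\Psi(X)=\varphi(X)h(Y)v(\eta_0,\dots,\eta_{-p})$ are the same functions of the observations in both models. So the regression of $\Psi(X)$ on $W_{2\ell}$ is the same in both. By (13), with the smaller of the two constants $a$,
$$\mathbb E|D_\ell(W_{2\ell})|\le Ce^{-a\omega_\ell}.$$
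Expand $D_\ell$ at $0$ to order $k$, with remainder at most $C|w|^{k+1}$. Lemma 1(iii) yields
$$|D_\ell^{(k)}(0)|\,\tau_{2\ell}^k\le C\big(e^{-a\omega_\ell}+\tau_{2\ell}^{k+1}\big).$$
Dividing by $\tau_{2\ell}^k$ and letting $\ell\to\infty$, we obtain $D^{(k)}(0)=0$. ♢

*Proof of Theorem 1.* (a) By Proposition 1 and the Denjoy–Carleman theorem, the two responses have the same function $\theta_\Psi$. They therefore have the same value of
$$\int\theta_\Psi(\delta)\,d\delta=\int\varphi(x)\,\mathbb E\big[h(R(x))v(\eta_0,\dots,\eta_{-p})\big]\,dx .$$
The expectation is continuous in $x$ and $\varphi$ is arbitrary, so the expectation is the same for every $x$. Varying $h$, $v$ and $p$ determines the joint law of $R(x)$ and $(\eta_t)_{t\le0}$. The later innovations are independent of these variables, which proves (a).

(b) Put $b_\ell=A\tau_\ell(\omega_{2\ell}+\log\ell)^{1/2}$. By Lemma 1(iv), for a suitable $A$ and all large $\ell$,
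$$\mathbb P(|T_\ell|>b_\ell)\le2\ell^{-1}e^{-\omega_{2\ell}}.$$
The series (4) converges and $\tau_\ell$ decays polynomially, so $\sum b_\ell<\infty$. Choose $\ell_1$ so large that the last display holds for $\ell\ge\ell_1$, that $\sum_{\ell\ge\ell_1}b_\ell\le\nu/3$, and that the event
$$E=\{|T_\ell|\le b_\ell\text{ for all }\ell\ge\ell_1\}$$
has probability at least $1-\nu$. Let $\chi:\mathbb R\to[0,1]$ be continuous, with $\chi(w)=0$ for $|w|\le\nu/3$ and $\chi(w)=1$ for $|w|\ge2\nu/3$. Define
$$\tilde R(x)=R(x)+\mathbf 1_E\,\chi(x-V_{\ell_1})\,\big(R^*(x)-R(x)\big),$$
and define $\tilde R_t$ by shifting time.

On $E$ we have $|X-V_{\ell_1}|\le\nu/3$. Hence on $E$, $\tilde R(X)=R(X)$ and $\tilde R(x)=R^*(x)$ whenever $|x-X|\ge\nu$. Off $E$ we have $\tilde R=R$.

It remains to check (3). For $m\ge\ell_1$, let $E_m$ impose only those conditions of $E$ for which $2\ell\le m$. This event depends on $\xi_0,\dots,\xi_{1-m}$, and
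$$\mathbb P(E_m\setminus E)\le\sum_{2\ell>m}2\ell^{-1}e^{-\omega_{2\ell}}\le4e^{-\omega_m}.$$
In the definition of $\tilde R$, replace $E$ by $E_m$ and $R,R^*$ by their $m$-approximants. Outside $E_m\setminus E$ the resulting error is at most the sum of the errors for $R$ and $R^*$. Thus $\tilde R\in\mathcal R(\omega)$. ♢

Corollary 1 is the case $\omega_j=j$.

**Lemma 2.** *Assume $\mathcal C_1$ and $\mathcal C_2$ with $\beta<1$. Then $S-\mu=\sum_{i\ge m}s_i\eta_{-i}$, and for large $m$:*

*(i) $|s_i|\le Cc_i$ for $i\ge m$, and $\gamma_m\asymp\tau_m^2$;*

*(ii) the least eigenvalue of the covariance matrix of $(S,W_m)$ is at least $c\,c_m^2$.*

*Proof of Lemma 2.* We have $s_i=m^{-1}\sum_{l=i-2m+1}^{i-m}c_l$, with $c_l=0$ for $l<0$. For $m\le i\le4m$, Karamata's theorem gives $|s_i|\le m^{-1}\sum_{l\le3m}|c_l|\le Cc_m\le Cc_i$. For $i>4m$ all indices $l$ lie in $[i/2,i]$, so $s_i\asymp c_i$.

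Only finitely many $c_l$ are negative, so $s_i\ge-C/m$ for all $i$. Hence
$$c\tau_m^2-Cc_m\le\gamma_m=\sum_{i\ge m}s_ic_i\le C\tau_m^2 .$$
Since $mc_m\to\infty$, we have $c_m=o(\tau_m^2)$, and (i) follows.

For (ii), consider the matrix with rows $(s_m,c_m)$ and $(s_{5m},c_{5m})$. Its entries are $\mathcal O(c_m)$. As $s_m=c_0/m=o(c_m)$, its determinant has exact order $c_m^2$. Its least singular value is thus at least $c\,c_m$, and the other lags only add variance. ♢

*Proof of Proposition 2.* By Lemma 2, $\sum\lambda^2s_i^2\le C\delta^2/\tau_m^2$ and $|\lambda|\le n^{o(1)}$. For fixed $\delta$, also $\max_i|\lambda s_i|\le C/(mc_m)\to0$. So (9) applies in both cases of the proposition. Let $j=\lfloor\sqrt n\rfloor$ and $\Lambda'=\Lambda\exp(-\lambda\sum_{i\ge j}s_i\eta_{-i})$. Then
$$\max(\|\Lambda\|_4,\|\Lambda'\|_4)\le\exp(C\delta^2/\tau_m^2).\tag{14}$$
Let $Q$ be the probability measure with density $\Lambda$. Under $Q$ the shocks remain independent. Those at lags below $m$ keep their law, and for $i\ge m$ the law of $\xi_{-i}$ is tilted by $e^{\lambda s_i\eta_{-i}}$.

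*Bias.* Put $\theta_m(w)=\mathbb ER^{(m)}(V_m+w)$. Then
$$|\mathbb E_QY-\mathbb E_Q\theta_m(W_m)|\le\mathbb E\big[\Lambda|R-R^{(m)}|_\infty\big].$$
In the Gaussian case $Q$ shifts $W_m$ by $\lambda\gamma_m=\delta$. So $\mathbb E_Q\theta_m(W_m)=\mathbb ER^{(m)}(X+\delta)$, which is within $\mathbb E|R-R^{(m)}|_\infty$ of $\theta(\delta)$.

In general, the Lipschitz property gives
$$|\theta_m(w)-\theta(\delta)|\le\mathbb E|R-R^{(m)}|_\infty+M(|w-\delta|+\tau_m).$$
Under $Q$, the variance of $W_m$ is $\mathcal O(\tau_m^2)$, and its mean is $\delta+\mathcal O(\lambda^2\sum c_is_i^2)=\delta+\mathcal O(1/(mc_m))$. This accounts for the term $M\cdot o(1)$.

*Fluctuation at the true $\lambda$.* Let $B_t$ be a stationary function of the shocks up to time $t$, and let $B'$ be a function of $\xi_0,\dots,\xi_{1-j}$. The shifts of $B'$ are $j$-dependent, so
$$\|\mathbb P_nB-\mathbb EB\|_2\le\|B-B'\|_2+C(j/n)^{1/2}\|B'\|_2 .\tag{15}$$
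We have
$$|\Lambda-\Lambda'|\le(\Lambda+\Lambda')\Big|\lambda\sum_{i\ge j}s_i\eta_{-i}\Big|,\qquad\|Y-R^{(j)}(V_j)\|_4\le CM(\tau_j+j^{-\rho/4}).$$
By (14), (15) and Hölder's inequality, there is $q_1=q_1(\alpha,\rho)\in(0,1)$ such that
$$\|\mathbb P_n[\Lambda(Y-\mathbb E_QY)]\|_2+2M\|\mathbb P_n\Lambda-1\|_2\le CM\exp(C\delta^2/\tau_m^2)\,n^{-q_1}.\tag{16}$$
Write $\langle Y\rangle_u=\mathbb P_n(e^{uS}Y)/\mathbb P_ne^{uS}$. Since $|\langle Y\rangle_\lambda-\mathbb E_QY|\le2M$, the left side of (16) bounds $\|\langle Y\rangle_\lambda-\mathbb E_QY\|_2$.

*Estimation of $\lambda$.* The derivative of $\langle Y\rangle_u$ in $u$ is a weighted covariance of $S$ and $Y$. Hence
$$|\hat\theta_n(\delta)-\langle Y\rangle_\lambda|\le M\,|\delta/\hat\gamma-\lambda|\,\max_{t\le n}|X_t-\mu| .\tag{17}$$
Applying (15) to $S-\mu$, $X-\mu$ and their product gives $\mathbb E|\hat\gamma-\gamma_m|\le Cn^{-q_1}$, after reducing $q_1$ if necessary. Also, $X$ has an exponential moment. So outside an event of probability $Cn^{-q_1/2}$ we have $|\hat\gamma-\gamma_m|\le n^{-q_1/2}$ and $\max_{t\le n}|X_t-\mu|\le C\log n$. As $1/\gamma_m=n^{o(1)}$, the left side of (17) is then at most $Mn^{-q_1/2+o(1)}$. It never exceeds $2M$.

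Combining the three steps and taking $q$ small proves (6). ♢

For $R\in\mathcal A(\kappa,a,M)$, Proposition 2 applies with $\rho=1$ and with $M$ multiplied by a constant depending on $\kappa$ and $a$. Moreover, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(1+\Lambda)|R-R^{(m)}|_\infty\big]\le3M\exp\big(C\delta^2/\tau_m^2-am^\kappa/2\big).\tag{18}$$

*Proof of Theorem 2.* The conditions on $m$ imply that $m$ is at most a power of $\log n$, that $\|\Lambda\|_2=n^{o(1)}$, and that (18) is $\mathcal O(1/n)$. Part (a) now follows from Proposition 2.

For (b), put $r_n=n^{-\min(\alpha,1/2)}$. Write $\mathcal O^*(r)$ for a term that is $\mathcal O_P(rn^\nu)$ for every $\nu>0$, and abbreviate $w_t=W_{t,m}$.

*Step 1.* By Lemma 2(i), all auto- and cross-covariances of $X_t,S_t,w_t$ at lag $j\ge1$ are at most $C\sum_i|c_ic_{i+j}|\le C\tau_j^2$ in absolute value. Furthermore,
$$n^{-1}\sum_{j\le n}\tau_j^2=n^{-\alpha+o(1)},\qquad n^{-1}\sum_{j\le n}\tau_j^4=r_n^2\,n^{o(1)}.\tag{19}$$
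The formula for Gaussian fourth moments gives $\hat\gamma-\gamma_m=\mathcal O^*(r_n)$. By (17), $\hat\theta_n(\delta)=\langle Y\rangle_\lambda+\mathcal O^*(r_n)$.

*Step 2.* The variables $\Lambda_t(R_t^{(m)}(X_t)-\theta_m(w_t))$ are $\mathcal F_t$-measurable and have conditional mean zero given $\mathcal F_{t-m}$. They are therefore orthogonal at distances $m$ or more. The same holds for $R_t^{(m)}(X_t+\delta)-\theta_m(w_t+\delta)$. Together with (18) this gives
$$\mathbb P_n\big[\Lambda_t(Y_t-\theta_m(w_t))\big]=\mathcal O^*(n^{-1/2}),\qquad\mathbb P_n\big[R_t(X_t+\delta)-\theta_m(w_t+\delta)\big]=\mathcal O^*(n^{-1/2}).$$

*Step 3.* Let $\theta^*=\mathbb E\theta_m(w_t+\delta)$ and
$$H_t=\Lambda_t(\theta_m(w_t)-\theta^*),\qquad H_t'=\theta_m(w_t+\delta)-\theta^* .$$
Both are centered functions of the Gaussian vector $(S_t,w_t)$. For any centered linear form $\zeta$ in this vector, the Gaussian shift formula gives
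$$\mathbb E(H_t\zeta)=\mathbb E\big[H_t'\,(\zeta+\lambda\,\mathrm{Cov}(S_t,\zeta))\big]=\mathbb E(H_t'\zeta).$$
So $H_t$ and $H_t'$ have the same linear projection. It equals $\vartheta_mw_t$, where $\vartheta_m=\frac d{d\delta}\mathbb E\theta_m(w_t+\delta)$ and $|\vartheta_m|\le2M/\tau_m$.

Thus $H_t-\vartheta_mw_t$ and $H_t'-\vartheta_mw_t$ have Hermite rank at least $2$ and norm at most $n^{o(1)}$. By Lemma 2(ii), the standardized vectors $(S_t,w_t)$ have cross-covariances at most $C\tau_j^2/c_m^2$ at lag $j$. Arcones' inequality and (19) give
$$\mathbb P_nH=\vartheta_m\mathbb P_nw+\mathcal O^*(r_n),\qquad\mathbb P_nH'=\vartheta_m\mathbb P_nw+\mathcal O^*(r_n).$$
With rank $1$ they show that $\mathbb P_n\Lambda-1$ and $\vartheta_m\mathbb P_nw$ are $\mathcal O^*(n^{-\alpha/2})$.

Consequently both $\hat\theta_n(\delta)$ and $\mathbb P_nR_t(X_t+\delta)$ equal
$$\theta^*+\vartheta_m\mathbb P_nw+\mathcal O^*(r_n).\tag{20}$$
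Restoring the first $2m-1$ terms of the average costs $\mathcal O(m/n)$. This proves (7).

*Step 4.* Put $\theta^{[j]}(\delta)=\mathbb ER^{(j)}(X+\delta)$. The difference $\theta^{[2j]}-\theta^{[j]}$ is the convolution of a function bounded by $2Me^{-aj^\kappa}$ with the $N(0,\tau_{2j}^2)$ density. Its derivative is therefore at most $2Me^{-aj^\kappa}/\tau_{2j}$ in absolute value. Summing over $j=m,2m,4m,\dots$ shows that $\theta$ is continuously differentiable and that $\vartheta_m\to\theta'(\delta)$.

Also $\theta^*=\theta(\delta)+\mathcal O(1/n)$. Since $V_{t,m}$ is $m$-dependent, $\mathbb P_nw=n^{-1}\sum_{t=1}^n(X_t-\mu)+\mathcal O^*(n^{-1/2})$. As $\alpha/2<\min(\alpha,1/2)$, (8) follows from (20). ♢

The remaining lower bounds use the following elementary fact. Suppose that two responses, built on the same shocks, produce identical samples with probability at least $1/2$, and that their parameters differ by $\Delta$. By the triangle inequality, every estimate has mean absolute error at least $\Delta/4$ under one of them.

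*Proof of Theorem 3.* Note that $J_n\to\infty$ and $J_n^2=o(\log n)$.

*Upper bound.* Let $d_n=q'J_n$ with $q'>0$ small, $b=e^{-d_n^2}$, and $K_b(x)=b^{-1}(1-|x|/b)_+$. The response $R^b(x)=K_b(x-x_0)R(x)$ belongs to $\mathcal A(\kappa,a,2M/b^2)$, and its outcomes $K_b(X_t-x_0)Y_t$ are observable. Let $\theta^b$ and $\hat\theta^b_n$ be the corresponding parameter and estimate, and put
$$\hat T=\int_{-d_n}^{d_n}\hat\theta_n^b(\delta)\,d\delta .$$
By Fubini's theorem,
$$\int\theta^b(\delta)\,d\delta=\int K_b(x-x_0)\bar R(x)\,dx=\bar R(x_0)+\mathcal O(b),$$
$$\int_{|\delta|>d_n}|\theta^b(\delta)|\,d\delta\le M\,\mathbb P(|X-x_0|>d_n-1)\le Ce^{-cd_n^2}.$$
We have $d_n^2/\tau_m^2=q'^2\log n$ and $m^\kappa\ge\log n$. For small $q'$, (6) and (18) therefore give
$$\sup_{|\delta|\le d_n}\mathbb E|\hat\theta_n^b(\delta)-\theta^b(\delta)|\le Cb^{-2}(n^{-q}+n^{-a/4}).$$
Since $d_nb^{-2}=n^{o(1)}$, the risk of $\hat T$ is at most $e^{-cJ_n^2}$.

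*Lower bound.* Put $b_\ell=A\tau_\ell\ell^{\kappa/2}$. Each of $|T_\ell|$ and $|W_\ell|$ exceeds $b_\ell$ with probability at most $2\exp(-A^2\ell^\kappa/2)$. Take $A\ge2$ so large that
$$\sum_{2\ell>j}2\exp(-A^2\ell^\kappa/2)\le\tfrac12e^{-aj^\kappa}\qquad\text{for all }j\ge1.\tag{21}$$
Let $m'$ be the least power of $2$ with $m'\ge m$, and put $B=\sum_{\ell\le m'}b_\ell$. As $b_\ell$ is regularly varying with index $(\kappa-\alpha)/2>0$, we have $B\asymp b_{m'}\asymp J_n$.

Compare the zero response with
$$R(x)=M(1-|x-x_0|)_+\;\mathbf 1\{|V_1-x_0|\ge B+1\}\;\mathbf 1\{|T_\ell|\le b_\ell\text{ for all }\ell<m'\}.$$
Keeping only the conditions with $2\ell\le j$ gives a $j$-approximant, and (21) shows that $R\in\mathcal A$.

If both indicators equal $1$ and $|W_{m'}|\le b_{m'}$, then $|X-V_1|\le B$, so $|X-x_0|\ge1$ and $R(X)=0$. Hence all $n$ outcomes vanish with probability at least $1-2/n$.

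The two indicators are independent, and by (21) the second has mean at least $1/2$. Since $V_1$ is $N(\mu,c_0^2)$, we get $\bar R(x_0)\ge e^{-CJ_n^2}$. This gives the lower bound. ♢

*Proof of Theorem 4.* Let $\beta_Z>\beta$ and $R^{(j)}(x)=F(x,\sum_{i<j}a_i\varepsilon_{-i})$. Then $\mathbb E|R-R^{(j)}|_\infty\le Cj^{1/2-\beta_Z}$, so Proposition 2 applies uniformly over $\mathcal B$.

Under $Q$ the $\varepsilon_{-i}$ are independent. By the Cauchy–Schwarz inequality and (9), their means are $\mathcal O(|\lambda s_i|)$ and their second moments are bounded. Therefore
$$\mathbb E_Q\Big|\sum_{i\ge m}a_i\varepsilon_{-i}\Big|\le C|\lambda|\sum_{i\ge m}|a_i|c_i+Cm^{1/2-\beta_Z}\le Cm^{\beta-\beta_Z}.$$
The last term of (6) is thus $\mathcal O(m^{\beta-\beta_Z})$. The restriction $\delta^2\le q\tau_m^2\log n$ holds if $m^\alpha\le c\log n$ with $c$ small. This proves consistency, and hence identification, in (a). It also proves the upper bound in (b).

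For the lower bound in (b), put $\chi(w)=\min\{1,(|w|-|\delta|/2)_+\}$ and $\vartheta=c\,m^{\beta-\beta_Z}$, and let
$$Z_t=\vartheta(V_{t,m}-\mu),\qquad F(x,z)=\vartheta\,\chi(x-\mu-z/\vartheta).$$
With $\varepsilon_t=\eta_t/\|\eta\|_4$ and $c$ small, this response belongs to $\mathcal B$. Its outcomes are $\vartheta\chi(W_{t,m})$, while $\theta(\delta)=\vartheta\,\mathbb E\chi(W_m+\delta)\ge c'\vartheta$ for large $m$. If $m^\alpha\sim C\log n$ with $C$ large, then $\mathbb P(|W_m|>|\delta|/2)\le2n^{-2}$. The sample then coincides with that of the zero response with probability at least $1-2/n$, which gives the lower bound.

Finally, let $\beta_Z\le\beta$. Use the same $F$ with a small constant $\vartheta$ and $Z_t=\vartheta(X_t-\mu)$. This response belongs to $\mathcal B$ and all its outcomes vanish, yet $\theta(\delta)=\vartheta\chi(\delta)>0$. So $\theta(\delta)$ is not identified. ♢
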